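# The colored knapsack problem with any number of colors: randomized $(n+w_{\max}^2)^{1+o(1)}$ time for polynomially bounded profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Colored Knapsack Problem (CKP), the packed items must admit an ordering in which neighbors have different colors. The published exact algorithms take $O(bn^4)$ or $O(b^2n^3)$ time for $n$ items and capacity $b$. We give a randomized exact algorithm that takes $(n+w_{\max}^2)^{1+o(1)}$ time, where $w_{\max}$ is the largest weight, provided that the profits are polynomially bounded in $nw_{\max}$. The bound depends neither on the capacity nor on the number of colors. It extends, with $w_{\max}^{2r}$ in place of $w_{\max}^2$, to any fixed number $r$ of capacity constraints and to any fixed cap $1/h$ on the share of a color. Recent algorithms of comparable speed for integer programming require a fixed number of rows, whereas the CKP has one dense row per color. Our algorithm finds the few relevant rows while it locates the optimum, using a search tree whose total size is almost linear in $w_{\max}^r$.

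*Keywords:* Combinatorial Optimization, Knapsack Problem, Dynamic Programming, Proximity, Geometry of Numbers

## 1. Introduction

The Knapsack Problem (KP) has $n$ items with integer weights $w_i$ and profits $p_i$, and asks for a most profitable subset of weight at most $b$. In the Colored Knapsack Problem (CKP) of Ciccarelli, Helber and Mühmer [1], each item also has one of $m$ colors, and profits may be negative. The selected items must be arranged so that neighbors differ in color.

For $x\in[0,1]^n$, let $k(x)=\sum_i x_i$, and let $k_c(x)$ be the same sum over the items of color $c$. A binary $x$ can be arranged exactly when $2k_c(x)-k(x)\le1$ for every $c$ [2].

We treat a wider family. Fix integers $r\ge1$ and $h\ge2$, let $w_i,b\in\mathbb Z^r$, and consider

$$
\max\Big\{\sum_i p_ix_i \ :\ \sum_i w_ix_i\le b,\quad g_c(x):=h\,k_c(x)-k(x)\le h-1\ \ \forall c,\quad x\in\{0,1\}^n\Big\}. \tag{1}
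$$

The *color constraints* say that no color has more than $\lceil k(x)/h\rceil$ items. The CKP is the case $r=1$, $h=2$. We write $w_{\max},p_{\max}\ge1$ for bounds on the absolute values of the weight entries and of the profits.

### 1.1. Motivation and related problems

The CKP is the pricing problem of colored bin packing [2]. Ciccarelli et al. [1] observe that at most one color constraint is tight at any feasible point. They deduce that the LP relaxation is solvable in linear time, as for the KP. Their exact algorithms, however, take $O(bn^4)$ and $O(b^2n^3)$ time. They also show that the color violated by an optimal KP solution need not be the most frequent color of any optimal CKP solution.

Ciccarelli and Furini [3] turn these algorithms into approximation schemes. Boyer and Salazar-Aguilar [4] give a labeling algorithm that is faster in practice and has the same $O(bn^4)$ worst case.

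Much more is known without colors. Bringmann [5] and Jin [6] solve the KP in $\tilde O(n+w_{\max}^2)$ time, and Zhou [7] has since brought the exponent below $2$. For bounded integer programs with a fixed number $r$ of equations, Eisenbrand and Weismantel [8] obtain the dependence $w_{\max}^{O(r^2)}$. Chen, Mao and Zhang improve it to $w_{\max}^{2r+\epsilon}$ [9], and further by fast min-plus convolution [10].

These results do not settle the CKP, which has $m+1$ rows. One can guess a color and merge the colors before it and the colors after it. This leaves $m$ programs with four rows each, so [9, 10] give a factor $m$ and an exponent close to $8$. For the Multiple-Choice Knapsack Problem, another variant with one row per class, Pawlewicz [11] obtains $O(n+w_{\max}^4)$ time.

### 1.2. Paper outline and contributions

**Theorem 1.** *Fix $r\ge1$ and $h\ge2$, and let $L=\log_2(4n\,w_{\max}p_{\max})$. There is a randomized algorithm for (1) that runs in time*

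$$
n\,L^{O(1)}+w_{\max}^{2r}\cdot 2^{O(L^{3/4}\log L)},
$$

*whatever the number of colors. It never returns an infeasible solution. If (1) is feasible, it returns an optimal solution with probability at least $2/3$.*

**Corollary 1.** *The CKP can be solved, with probability at least $2/3$, in time $nL^{O(1)}+\min\{w_{\max},p_{\max}\}^2\,2^{O(L^{3/4}\log L)}$. In particular, the time is $(n+w_{\max}^2)^{1+o(1)}$ if $p_{\max}\le(nw_{\max})^{O(1)}$.*

Thus the CKP with polynomially bounded profits and $w_{\max}\le\sqrt n$ is solvable in almost linear time. The contribution is the unbounded number of color constraints. Without them, Theorem 1 adds nothing to [9, 10].

Section 2 proves a proximity bound and reduces the number of items. Section 3 builds a search tree. Along one of its paths, items are fixed with very few errors and the colors that matter are identified. Section 4 repairs the errors by dynamic programming.

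The tree follows the pattern of Lenstra's algorithm [12], in which a convex body either is flat or contains an integer point. It branches on Macbeath regions, in the manner of economical cap coverings [13]. Other borrowed tools are credited where they are used.

## 2. Properties of optimal solutions

After increasing $L$ by a constant, we may assume that it exceeds any constant depending on $r$ and $h$. All inequalities between parameters are meant in this sense. Put

$$
\lambda=\lceil L^{1/4}\rceil,\quad d=C_0\lambda,\quad \varepsilon=2^{-\lambda^2},\quad R=2^{\lambda^3},\quad \rho=R^2,\quad \Delta=(2w_{\max}+1)^r .
$$

The integer constant $C_0$ is fixed in Lemma 3. Note that $L^{O(1)}d^{O(d)}\le\varepsilon^{-1/4}$ and $\varepsilon^{-O(1)}\le R^{1/4}$. The notation $O^*$ hides factors $2^{O(\lambda^3\log\lambda)}$.

We may assume that the entries of $b$ are at most $nw_{\max}$ in absolute value. Multiply all profits by $2n^2+1$ and add to each an independent uniform element of $\{1,\dots,2n\}$. By the isolation lemma [14], with probability at least $1/2$ the new instance has a unique optimum $x^*$, which is also optimal for the old one. The correctness analysis assumes this event.

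We use four standard facts. Convex sets are compact, and "symmetric" means symmetric about $0$.

- **(F1)** If $X\subseteq\mathbb R^e$ is symmetric and convex and $\alpha\ge1$, then a translate of $\alpha X$ has at most $(5\alpha)^e|X\cap\mathbb Z^e|$ integer points. Indeed, it is covered by $(4\alpha+1)^e$ translates of $X/2$.
- **(F2)** For nonempty convex sets, $X+Z\subseteq Y+Z$ implies $X\subseteq Y$.
- **(F3)** Vectors in a symmetric convex set $Y\subseteq\mathbb R^e$ that sum to zero can be ordered so that all partial sums lie in $eY$. This is the Steinitz lemma [15].
- **(F4)** A compact set contains a basis of its span in which all its points have coordinates in $[-2,2]$. Such a *spanner* is found by exchanging basis vectors as long as this doubles the determinant [16].

Slack will be represented by *dummy* items. They have profit $0$ and no color, and they do not count in $k$, $k_c$ or $g_c$. The original items are *real*.

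A *frame* consists of a set $U$ of *free* items, integer columns $v_i$ for $i\in U$ with fewer than $d$ entries, a set of *tracked* colors, and a binary vector $y$ on the items outside $U$. We put $v(x)=\sum_{i\in U}x_iv_i$. By $\hat k(x)$, $\hat k_c(x)$ and $\hat g_c(x)$ we mean the values at the vector that equals $x$ on $U$ and $y$ elsewhere.

The frame is *sound* if, for some extension of $x^*$ to the dummies:

- **(S1)** $x^*$ and $y$ differ in at most $\rho$ items outside $U$;
- **(S2)** a binary $x$ is feasible whenever it agrees with $x^*$ outside $U$, has $v(x)=v(x^*)$, and satisfies the constraints of the untracked colors.

The first lemma adapts the proximity argument of [8].

**Lemma 1.** *In a sound frame, let $\bar x\in[0,1]^U$ maximize the profit subject to $v(x)=q$ and $\hat g_c(x)\le\beta$ for all untracked $c$, where $0<\beta\le2h\rho$. Let $X$ be a symmetric convex set that contains $v(x^*)-q$ and all $v_i$. Let $N$ be $R^{7h}$ times its number of integer points. If $k(x^*)\ge hN$, then $x^*$ and $\bar x$ have $\ell_1$-distance at most $N$ on the free real items.*

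*Proof.* Let $J$ consist of the untracked colors that are tight at $\bar x$ or have $g_c(x^*)>-k(x^*)/2$. Fewer than $h$ are of the first kind, since $\beta>0$. Fewer than $2h$ are of the second kind. Append to each $v_i$ the coefficients of item $i$ in $g_c$ for $c\in J$, and call the result $v_i'$.

Suppose that the distance exceeds $N$. Write $x^*_i-\bar x_i=\sigma_it_i$ with $\sigma_i=\pm1$ and $t_i\in(0,1]$, omitting the zero entries. Keeping $\sum t_i\sigma_iv_i'$ and $\sum_{i\text{ real}}t_i$ fixed, move $t$ within the unit cube to a vertex. At most $2d$ entries are then fractional, so more than $N-2d$ real items have $t_i=1$.

Collect the vectors $\sigma_iv'_i$ with $t_i=1$. For $c\in J$, let $a_c^*=h-1-g_c(x^*)$ and $a_c=\lfloor\beta-\hat g_c(\bar x)\rfloor$. Both are nonnegative. Add $|a^*_c-a_c|$ unit vectors of coordinate $c$, with the sign of $a_c^*-a_c$.

All collected vectors lie in $Y=X\times[-h\rho,h\rho]^J$, and by (S1) their sum lies in $3dY$. Apply (F3) after temporarily adding $3d$ vectors that cancel the sum. This orders the collection with partial sums in $5dY$. By (F1), that set has at most $N/2$ integer points. Hence some consecutive block sums to zero and contains between $1$ and $N/2$ real items.

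Let $z$ be the signed incidence vector of the items in this block. Then $v(z)=0$. For $c\in J$, the number $-g_c(z)$ lies between $0$ and $a_c^*-a_c$. So the binary vector $x^*-z$ has slack at least $\min\{a_c^*,a_c\}\ge0$ for these colors. For the other untracked colors, $g_c(x^*-z)\le-k(x^*)/2+hN/2\le0$.

By (S2), $x^*-z$ is feasible. Since $x^*$ is the unique optimum, $z$ has positive profit. If $c$ is tight at $\bar x$, then $a_c=0$ and hence $g_c(z)\le0$. A small step from $\bar x$ in direction $z$ is therefore feasible and improving, a contradiction. ∎

**Lemma 2.** *Assume $x^*\ne0$. In time $nL^{O(1)}$ one can list $O(L)$ triples $(x^0,K,U_0)$ with the following properties.*

1. *The vector $x^0$ is binary, $K=O^*(\Delta)$, and either $x^0=0$ or $K\ge\Delta$.*
2. *The item set $U_0$ has $O(K)$ items of each weight.*
3. *For one of the triples, $x^*=x^0$ outside $U_0$ and $\|x^*-x^0\|_1\le K\le2k(x^*)$.*

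*Proof.* Let $N=R^{7h}\Delta$ and $k=k(x^*)$. We list triples for both of the following cases.

*Case $k<20hN$.* Take $x^0=0$ and try the powers of two $K\le40hN$. One of them lies in $[k,2k)$. For each weight, keep the $K$ most profitable items of each color, and then the $(h+1)K$ most profitable of those.

An item of $x^*$ discarded at the first stage can be replaced by an unused item of the same weight and color, and of no smaller profit. Now consider an item discarded at the second stage. At most $h$ colors have $\lceil k/h\rceil$ items in $x^*$. So at least $K$ kept items of its weight have other colors, and one of them is unused and can replace it. Either exchange contradicts uniqueness.

*Case $k\ge20hN$.* Compute an optimum $\bar x$ of the LP relaxation, as described in Section 4.2. Give each capacity row $2n$ dummies of weight $w_{\max}$ in that row. They fill the slack of $\bar x$ exactly, and that of $x^*$ up to an error below $w_{\max}$. Lemma 1 applies with all items free, $v_i=w_i$, $\beta=h-1$ and $X=[-w_{\max},w_{\max}]^r$. Rounding $\bar x$ to the nearest binary vector $x^0$ gives $\|x^*-x^0\|_1\le K:=2N$.

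Fewer than $2h$ colors have $k_c(x^0)>k(x^0)/(2h)$. Every other color has $k_c(x^*)+1\le k/h$, because $k\ge10hK$. Group the items by weight, by $x^0_i$ and by color, treating all these other colors as one. In each group, keep the $K$ items for which changing $x_i^0$ is most profitable. An exchange within a group preserves feasibility, so $x^*$ changes only kept items. ∎

We test $x=0$ directly and process every triple. If $K\le R^3$, we run the first dynamic program of [1] on $U_0$, restricted to at most $K$ packed items. It scans the items by color. Its state records the weight, the number of packed items, the largest color count and the current color count. There are $O^*(\Delta)$ items and $O^*(\Delta)$ states, so this takes $O^*(\Delta^2)$ time.

From now on $K>R^3$, and in correctness arguments the triple is the right one. Call a color *heavy* if $g_c(x^*)>-K/8$. A heavy color has $k_c(x^*)>3k(x^*)/(4h)$, so there are fewer than $2h$ of them. Call $c$ *frequent in $x$* if $\hat k_c(x)>\hat k(x)/(2h)$. The definitions give:

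- **(H1)** If $\hat k(x)\ge K/4$ and $c$ is not frequent in $x$, then $\hat g_c(x)\le-K/8$.
- **(H2)** If $x$, completed by $y$, is within distance $K/(20h)$ of $x^*$ on the real items, then every heavy color is frequent in $x$.

## 3. A search tree that locates the optimum

### 3.1. Nodes and basic operations

A *node* is a frame together with a *reference* $y\in[0,1]^U$ and a norm on $E=\operatorname{span}\{u_i:i\in U\}$, where $u_i=(v_i,p_i)$. The reference always satisfies $\sum_{i\in U}|y_i-x_i^0|\le\lambda K$, with $x^0=0$ on dummies. We write $u(x)=\sum_{i\in U}x_iu_i$. The unit ball is $B$, and $\pi$ is the projection that deletes the profit coordinate.

The *main rows* of the columns $v_i$ are the $r$ weight rows and one row for each tracked color. Any further rows are *auxiliary*.

At the root, replace $b$ by its entrywise minimum with $\sum_iw_ix_i^0+Kw_{\max}\mathbf 1$. The free items are $U_0$ and, for each weight row, $2K$ dummies of weight $w_{\max}$ in that row. Extend $x^*$ by as many of these dummies as fit. Put $v_i=w_i$, $y=x^0$ and $\|u\|=\|u\|_1/\sum_{i\in U}\|u_i\|_1$.

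There are three basic operations.

- *Freezing* a set of items rounds their $y_i$ to nearest integers, removes them from $U$, and restricts the norm to the new span.
- *Appending* an integer row $(\gamma_i)$, with a linear functional $\theta$ and a scale $A$, extends each $v_i$ by $\gamma_i$. The new norm is $\|(u,\gamma)\|=\frac12\big(\|u\|+|\theta(\pi u)-\gamma|/A\big)$.
- *Tracking* a color $c$ appends the coefficients of $g_c$ as a main row, with $\theta=0$ and $A=\lambda^2K$. It also adds $K$ free dummies with reference $0$, whose only nonzero entry is a $1$ in that row. If $c$ is heavy, extend $x^*$ by $h-1-g_c(x^*)$ of them.

At most $2h$ colors will be tracked, so $\|x^*-x^0\|_1\le\lambda K/2$, dummies included. A node is *valid* if:

- **(V1)** $\sum_{i\in U}\|u_i\|\,|x^*_i-y_i|\le1$;
- **(V2)** each freezing step since the root fixed at most $2R\varepsilon^{-2}$ items differently from $x^*$;
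- **(V3)** all tracked colors are heavy.

The root is valid. Tracking a heavy color preserves validity, since $\sum_{i\in U}|\gamma_i||x_i^*-y_i|\le2h\lambda K\le A$. By (V1), so does freezing all items with $\|u_i\|>1/R$. A path will contain $O(L)$ freezing steps, so valid nodes are sound.

Let $Q$ be the set of vectors whose weight entries are at most $2\rho w_{\max}$, and whose color entries are at most $2\rho h$, in absolute value. Auxiliary entries are unrestricted. In each main row, let $\tau$ be the right-hand side minus the contribution of $y$ outside $U$. In the auxiliary rows, let $\tau=0$. At a valid node, $v(x^*)\in\tau+Q$.

Let $\Gamma$ be the lattice generated by the free columns. We follow three quantities:

- $\nu$, the number of integer points of $\pi B\cap Q$, which measures the work at a node;
- $\Phi$, the number of integer points of $B$, which measures progress;
- $D$, the largest index in $\Gamma$ of a sublattice generated by $\operatorname{rank}\Gamma$ independent free columns, which controls the dimension.

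Freezing increases none of them. For $D$, extend independent remaining columns to a maximal independent set of old columns. The new quotient group then embeds in the old one.

By (F1), appending a row multiplies $\nu$ and $\Phi$ by at most $10^d(4A+1)$. Tracking multiplies $\nu$ by at most $10^d(4h\rho+1)$, because its row is main. It multiplies $D$ by at most $hd$, by expansion of determinants along that row.

If all free items have $\|u_i\|\le1/R$, then $\pi B\cap Q$ contains every parallelepiped spanned by independent free columns. Hence

$$
D\le\nu,\qquad |\{v_i:i\in U\}|\le\nu,\qquad |U|=O(K\nu). \tag{2}
$$

### 3.2. Flat directions

Assume that $\|u_i\|\le1/R$ on $U$. Let $\ell_i$ be the smallest power of two that is at least $\|u_i\|+1/K$. For $\xi\in\mathbb R^U$, put

$$
\operatorname{width}(\xi)=\max\Big\{\sum_i|\xi_i|z_i\ :\ z\in[0,1]^U,\ \sum_i\ell_iz_i\le5\lambda\Big\}.
$$

At a valid node, $z_i=|x_i^*-y_i|$ is allowed in this maximum.

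Take a spanner of the free columns as coordinates. With $e=\operatorname{rank}\Gamma$, we then have $\mathbb Z^e\subseteq\Gamma$, and the dual lattice $\Gamma^*\subseteq\mathbb Z^e$ has index at most $D$. Let $\sigma=1/(48d^2)$.

A *flat direction* is a functional $\theta$ at $\ell_\infty$-distance at least $\sigma$ from $\Gamma^*$, together with integers $\gamma_i$, such that $\xi_i=\theta(v_i)-\gamma_i$ has width at most $\varepsilon^{-2}$.

To search for one, divide $\mathbb R^e/\Gamma^*$ into the cubes of the grid $\sigma\mathbb Z^e$, and discard those containing a point of $\Gamma^*$. In each remaining cube, take a corner $\theta_0$ and let $\gamma_i$ be an integer nearest to $\theta_0(v_i)$. Then minimize the width over the cube, which is a linear program.

Write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. Inside a cube, $|(\theta-\theta_0)(v_i)|\le2d\sigma\le1/8$, so $|\xi_i|\le2\langle\theta(v_i)\rangle$. Therefore:

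> $(\ast)$ The search succeeds if some $\theta$ at distance more than $\sigma$ from $\Gamma^*$ has $\operatorname{width}\big((\langle\theta(v_i)\rangle)_i\big)\le\varepsilon^{-2}/2$.

Given a flat direction, a *flat round* freezes the items with $|\xi_i|>1/R$. If $\gamma_i$ is not a linear function of $v_i$ on the remaining items, it then appends $\gamma$ as an auxiliary row, with $\theta$ and $A=\varepsilon^{-2}$. The width bound shows that validity is preserved. So is the bound $\|u_i\|\le1/R$.

**Lemma 3.** *A path that tracks at most $2h$ colors has $O(L)$ flat rounds and $O(\lambda)$ auxiliary rows. Hence, for a suitable $C_0$, the columns always have fewer than $d$ entries.*

*Proof.* At the root $\log D=O(L)$, and tracking adds $O(L)$ in total.

Suppose that a round appends a row. The new lattice lies in $\Gamma'\times\mathbb Z$, where $\Gamma'$ is generated by the remaining columns. In a determinant over this lattice, a row operation replaces $\gamma$ by $-\xi$. Expanding along that row shows that $D$ is multiplied by at most $d/R$. This happens $O(L/\lambda^3)=O(\lambda)$ times, with a constant independent of $C_0$.

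In any other round, $\gamma_i=\varphi(v_i)$ on the remaining items for a linear $\varphi$. We claim that the rank drops or $D$ is at least halved. This is clear unless the remaining columns still generate $\Gamma$.

In that case $\varphi\in\Gamma^*$. So $\mu=\theta-\varphi$ has $|\mu(v_j)|\ge\sigma$ for a spanner column $v_j$, while $|\mu(v_i)|\le1/R$ for the remaining items. Take $e$ independent remaining columns, of index $D'$. By Cramer's rule, the coefficients of $v_j$ in these columns are at most $D/D'$ in absolute value. Hence $\sigma\le dD/(RD')$, which gives $D'\le D/2$.

The rank drops at most $d$ times, and $D$ is halved $O(L)$ times. ∎

A node is *reduced* if $\|u_i\|\le1/R$ on $U$ and the search fails.

### 3.3. The optimum is close to the boundary

At a reduced node, a short set of items can correct every small rounding error. To prove this we need a Fourier lemma. Its proof is the usual large-spectrum argument; see [17, Chapter 4].

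**Lemma 4.** *Let $\psi:\Gamma\to[0,1]$ be symmetric and subadditive, with $\psi(0)=0$. Suppose that $\psi<1$ at no more than $\exp(2H)$ points, where $H\ge2$ is an integer. If $\psi(q_0)\ge\eta>0$, then some linear functional $\theta$ has $\langle\theta(q_0)\rangle>1/6$ and $\langle\theta(q)\rangle\le20H^2\psi(q)/\eta$ for all $q\in\Gamma$.*

*Proof.* Put $a=\eta/(4H)$, $\beta=(2H+1)/a$ and $f=\max\{0,\exp(-\beta\psi)-\exp(-\beta a)\}$. The support $S$ of $f$ satisfies $|S|\exp(-\beta a)\le\exp(-1)\le f(0)$. Hence $\sum_S\exp(-\beta\psi)\le2\|f\|_1$.

Consider two points that differ by $q$, and let $t$ be the one with smaller $\psi$. Their values of $f$ differ by at most $\beta\psi(q)\exp(-\beta\psi(t))$, and are equal if $t\notin S$. So $\mu=f/\|f\|_1$ satisfies $\|\mu(\cdot+q)-\mu\|_1\le4\beta\psi(q)$. Taking Fourier transforms and using $|\exp(2\pi\mathrm it)-1|\ge4\langle t\rangle$ gives

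$$
|\hat\mu(\theta)|\,\langle\theta(q)\rangle\le\beta\psi(q).
$$

Let $\mu_0$ be the $4H$-fold convolution of $\mu$. It is supported where $\psi<\eta$, so it vanishes at $\pm q_0$. Its transform is nonnegative, so its maximum is at $0$ and is at least $\exp(-2H)$. Integrating over the dual torus,

$$
\int\hat\mu(\theta)^{4H}\big(1-2\cos2\pi\theta(q_0)\big)\,d\theta=\mu_0(0)\ge\exp(-2H)>3\cdot2^{-4H}.
$$

Thus some $\theta$ has $|\hat\mu(\theta)|\ge1/2$ and $\cos2\pi\theta(q_0)<1/2$. Since $2\beta\le20H^2/\eta$, it has both properties. ∎

For $T\subseteq U$, let $\Sigma(T)$ be the set of subset sums of its columns, and let $\ell(T)=\sum_{i\in T}\ell_i$. In spanner coordinates, put $F=\Gamma\cap[-4d,4d)^e$.

**Lemma 5.** *At a reduced node, for every $i_0\in U$ there are $T\subseteq U\setminus\{i_0\}$ and $\alpha\in\Gamma$ with $\ell(T)\le\varepsilon/\lambda$ and $\alpha+F\subseteq\Sigma(T)$.*

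*Proof.* Let $H=\lceil L^2\rceil$. Then $|\Sigma(U)|\le D(4|U|+1)^d\le\exp(H)$. Put $\kappa=2H\lambda/\varepsilon$, and choose disjoint $T_1,T_2\subseteq U\setminus\{i_0\}$ to maximize

$$
\ln|\Sigma(T_1)|+\ln|\Sigma(T_2)|-\kappa\,\ell(T_1\cup T_2).
$$

Comparison with empty sets shows that $T=T_1\cup T_2$ has $\ell(T)\le\varepsilon/\lambda$.

For $i\in T_j$, let $a_i=\ln\big(|\Sigma(T_j)|/|\Sigma(T_j\setminus\{i\})|\big)$. Then $\sum_{i\in T_j}a_i\le\ln|\Sigma(T_j)|\le H$. This is the submultiplicativity inequality of Gyarmati, Matolcsi and Ruzsa [18]. To see it, choose the lexicographically first representation of each sum. Deleting a coordinate leaves lexicographically first representations, so the Loomis–Whitney inequality gives the bound.

Let $X=\Sigma(T_1)$ and $\psi(q)=|(X+q)\setminus X|/|X|$. This function is symmetric and subadditive, and it equals $1$ outside $X-X$. Adding an item $i$ to $T_1$ raises $\ln|X|$ by $\ln(1+\psi(v_i))\ge\psi(v_i)/2$. We get three bounds.

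- If $i\notin T\cup\{i_0\}$, maximality gives $\psi(v_i)\le2\kappa\ell_i$.
- If $i\in T_2$, moving $i$ to $T_1$ does not help, so $\psi(v_i)\le2a_i$.
- If $i\in T_1$, write $X=Y\cup(Y+v_i)$ with $Y=\Sigma(T_1\setminus\{i\})$. Then $(X+v_i)\setminus X\subseteq(Y+2v_i)\setminus(Y+v_i)$, a set of size $|X|-|Y|$. So $\psi(v_i)\le a_i$.

Hence $(\psi(v_i))_i$ has width at most $10\kappa\lambda+3H+1$.

Let $F'=\Gamma\cap[-8d,8d)^e$ and $\eta=2^{-d-1}$. Suppose that $\psi(q_0)\ge\eta$ for some $q_0\in F'$, and take $\theta$ from Lemma 4. Since $\langle\theta(q_0)\rangle>1/6$ and $\|q_0\|_1\le8d^2$, its distance from $\Gamma^*$ exceeds $\sigma$. Its width is at most $20H^2\eta^{-1}(10\kappa\lambda+3H+1)\le\varepsilon^{-2}/2$. This contradicts $(\ast)$. So $\psi<\eta$ on $F'$, and the same holds for $T_2$.

We have $|F'|=2^e|F|$. By averaging, some $\alpha_1\in\Sigma(T_1)$ has $\alpha_1+q\notin\Sigma(T_1)$ for fewer than $|F|/2$ points $q\in F'$. Likewise, some $\alpha_2$ has $\alpha_2-q\notin\Sigma(T_2)$ for fewer than $|F|/2$ points $q\in F'$.

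Since $F+F\subseteq F'$, each $q'\in F$ admits a $q\in F$ with $\alpha_1+q'+q\in\Sigma(T_1)$ and $\alpha_2-q\in\Sigma(T_2)$. Take $\alpha=\alpha_1+\alpha_2$. ∎

The *container* $\mathcal K$ of a node is the set of $x\in[0,1]^U$ with

$$
\sum_{i\in U}\|u_i\||x_i-y_i|\le2,\quad \sum_{i\in U}|x_i-x_i^0|\le\lambda K,\quad \hat k(x)\ge\frac K4,\quad \hat g_c(x)\le2h\rho\ \ (c\text{ untracked}). \tag{3}
$$

Its image $P=u(\mathcal K)$ lies in $u(y)+2B$. At a valid node, the restriction of $x^*$ to $U$ lies in $\mathcal K$. Put $s^*=u(x^*)$.

**Proposition 1.** *Consider a valid reduced node with a free real item. If some $z\in\mathcal K$ has $\hat g_c(z)\le-K/20$ for all untracked $c$, then $s^*+\varepsilon B\not\subseteq P$.*

*Proof.* Suppose that $s^*+\varepsilon B\subseteq P$. We construct a second optimal solution.

Take a free real item $i_0$, and take $T$ and $\alpha$ from Lemma 5. Choose $T_0\subseteq T$ with column sum $\alpha$. With $T^+=T\cup\{i_0\}$ and $\delta=2\varepsilon/\lambda$, we have $\sum_{i\in T^+}\|u_i\|\le\delta$ and $|T^+|\le\delta K$.

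Let $\mathcal K'=(1-\varepsilon/10)\mathcal K+(\varepsilon/10)z$. On $\mathcal K'$, all untracked colors have $\hat g_c\le-\varepsilon K/300$, since $K>R^3$. Also $u(\mathcal K')\supseteq s^*+(\varepsilon/2)B$. Ignoring the coordinates in $T^+$ changes an image by at most $\delta$. By (F2), the images taken outside $T^+$ therefore cover $s^*+(\varepsilon/2-\delta)B$.

Let $u^\uparrow\in E$ be the vector of norm $1$ with $\pi u^\uparrow=0$ and positive profit. If there is none, let $u^\uparrow=0$. Choose $x'\in\mathcal K'$ whose image outside $T^+$ is

$$
s^*-\sum_{i\in T_0}u_i-(1-x^*_{i_0})u_{i_0}+\frac\varepsilon4u^\uparrow .
$$

Move its coordinates outside $T^+$ to a vertex, subject only to the unit bounds, this image, the value of $\hat k$, and $\hat g_c\le-\varepsilon K/300$ for untracked $c$. A tight color is frequent by (H1), so fewer than $2h$ colors are tight. As in [1, Lemma 1], few coordinates are then fractional: here at most $d+1+2h\le2d$.

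Round these coordinates down. The column sum $q$ removed in this way lies in $\Gamma$, and its coordinates are below $4d$ in absolute value. So $q\in F$. On $T$, select a subset with column sum $\alpha+q$. Set $x_{i_0}=1-x^*_{i_0}$, and follow $x^*$ outside $U$.

The resulting binary vector $x$ has $v(x)=v(x^*)$. For every untracked color,

$$
g_c(x)\le-\varepsilon K/300+h(2d+\delta K+\rho)<0,
$$

so $x$ is feasible by (S2).

The vector $u(x)-s^*$ is a multiple of $u^\uparrow$. It is within $\delta+2d/R<\varepsilon/4$ of $\frac\varepsilon4u^\uparrow$. Thus $x$ has at least the profit of $x^*$ and differs from it at $i_0$, contradicting uniqueness. ∎

### 3.4. Splitting a node

At a reduced node, put $P^+=P+\varepsilon B$. The *Macbeath region* of $s\in P^+$ is the symmetric convex set $M(s)=(P^+-s)\cap(s-P^+)$. For $s\in P$ we have $\varepsilon B\subseteq M(s)\subseteq3B$. If $s'=s+\alpha t$ with $t\in M(s)$ and $0\le\alpha<1$, then

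$$
(1-\alpha)M(s)\subseteq M(s')\subseteq(1+\alpha)M(s). \tag{4}
$$

The first inclusion follows from convexity. For the second, let $t'\in M(s')$. Then $s\pm t'/(1+\alpha)$ is a convex combination of $s'\pm t'$ and $s-t$.

Using a spanner of $B$, cover $P$ by $(d/\varepsilon)^{O(d)}=O^*(1)$ grid cells of diameter at most $\varepsilon/4$. In each cell, pick a point $s\in P$ with $\pi s\in\tau+Q$, if there is one. Scan these points, and select a point unless it lies in $s_j+M_j/4$ for an already selected $s_j$, where $M_j=M(s_j)$.

The sets $s_j+M_j/9$ are disjoint. Indeed, if two of them met, with $j<l$, then (4) would give $M_l\subseteq\frac54M_j$ and hence $s_l\in s_j+M_j/4$.

Each $s_j$ gives a *split child* with the same frame. Its reference is a point $y^j\in\mathcal K$ with $u(y^j)=s_j$. Its norm is $d^{-4}$ times the $\ell_1$-norm in the coordinates of a spanner of $M_j$. Its unit ball therefore lies in $d^4M_j$.

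**Lemma 6.** *The values $\nu_j$ of the split children of any reduced node satisfy $\sum_j\nu_j\le d^{O(d)}\nu$.*

*Proof.* Let $G_j$ be the set of integer points of $\pi(M_j/36)\cap Q$. By (F1), $\nu_j\le d^{O(d)}|G_j|$.

Rounding $\pi s_j$ in a basis of free columns gives an integer point $q_j$ with $q_j-\pi s_j\in\frac dR\pi B\cap Q$. Hence $q_j+G_j\subseteq\pi(s_j+M_j/18)$. All these sets lie in $(v(y)+3\pi B)\cap(\tau+3Q)$, which has at most $30^d\nu$ integer points by (F1). It remains to show that a point $q$ lies in only $O(\log(1/\varepsilon))$ of them.

If $\pi$ is injective on $E$, this follows from disjointness. Otherwise, the points of $P^+$ above $q$ form a segment of length at most $6$. Each relevant $j$ gives a point of $s_j+M_j/18$ on this segment. Let $a$ be its distance to the nearer end.

By (4), $a\ge\varepsilon/2$, and the subsegment of radius $a/19$ around the point lies in $s_j+M_j/9$. These subsegments are disjoint. So each dyadic range of $a$ contains $O(1)$ of the points. ∎

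**Lemma 7.** *Consider a valid reduced node with a free real item. Suppose that no untracked heavy color is frequent in any $y^j$. Then some split child is valid and has $\Phi_j\le\sqrt\varepsilon\,\Phi$.*

*Proof.* The point $s^*$ is within $\varepsilon/4$ of a scanned point, so $s^*\in s_j+M_j/2$ for some $j$. Let $z=(x^*+y^j)/2$ on $U$.

The first three constraints of (3) have slacks at least $1/2$, $\lambda K/4$ and $K/10$ at $z$. An untracked color is not heavy or is not frequent in $y^j$. In both cases, using (H1) for the second,

$$
\hat g_c(z)\le\tfrac12(-K/8+3h\rho)\le-K/20 .
$$

Now change every $z_i$ by $\pm\lambda^{-2}|x_i^*-y_i^j|$, with arbitrary signs. The point stays in the unit cube. The first sum in (3) changes by at most $3\lambda^{-2}$, and the other expressions by at most $2hK/\lambda$. So the point stays in $\mathcal K$. By (4),

$$
\sum_{i\in U}\pm|x_i^*-y_i^j|\,u_i\ \in\ \lambda^2M(u(z))\ \subseteq\ 2\lambda^2M_j .
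$$

Choose the signs separately for each spanner coordinate and add the results. The sum in (V1) for the child is at most $4\lambda^2d/d^4\le1$, so the child is valid.

If $4\varepsilon B\subseteq M_j$, then $s^*+2\varepsilon B\subseteq P^+$. By (F2), this gives $s^*+\varepsilon B\subseteq P$, contrary to Proposition 1. So there is a linear functional $\varphi$ with maximum $1$ on $B$ and $|\varphi|<4\varepsilon$ on $M_j$.

Every point of $E$ is within $d/R\le\varepsilon$ of an integer combination of the $u_i$. Approximate the multiples $0,10\varepsilon,20\varepsilon,\dots$ of a maximizer of $\varphi$ in this way. This gives at least $1/(10\varepsilon)$ integer points of $2B$ whose values of $\varphi$ are at least $8\varepsilon$ apart. The corresponding translates of $M_j$ are disjoint and lie in $5B$. Applying (F1) twice,

$$
\Phi_j\le(5d^4)^d\cdot10\varepsilon\cdot25^d\,\Phi\le\sqrt\varepsilon\,\Phi. \qquad ∎
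$$

### 3.5. The complete tree

Each node is *open* or *closed*, and only open nodes may start tracking a color. The root is open. The constant $C_1$ below is fixed in Proposition 3.

**Algorithm 1: expanding a node.**

1. Freeze the items with $\|u_i\|>1/R$. Apply flat rounds until the node is reduced.
2. If no real item is free, the node is *terminal*. List the colors frequent in $y$ and go to Step 5.
3. Compute the points $y^j$, and stop if there are none. Unless the path already has $C_1\lambda^2$ splits, create the split children. They are open exactly when this node is open and $\nu\ge K/R^{8h}$.
4. Compute the point $\bar x$ of Lemma 1 for $q=v(y^1)$ and $\beta=2h\rho$. List the colors frequent in $\bar x$ or in some $y^j$.
5. If the node is open and tracks fewer than $2h$ colors, create one open child for each listed untracked color, by tracking that color.

A path has $O(\lambda^2)$ nodes. By Lemma 3 it has $O(L)$ freezing steps, as announced in Section 3.1.

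**Proposition 2.** *The sum of $\nu$ over all nodes, and over all stages of their reduction, is $O^*(\Delta)$. The number of open nodes is $O^*(1+\Delta/K)$.*

*Proof.* An auxiliary row multiplies $\nu$ by at most $A_1=2^{O(\lambda^2)}$. A node has $O^*(1)$ tracking children, so their values sum to at most $A_2\nu$, with $A_2=O^*(1)$.

Divide the value of each node by $A_1$ for each auxiliary row and by $A_2$ for each tracked color. The total divisor is $O^*(1)$. By Lemma 6, the sum of the divided values grows by a factor $d^{O(d)}$ per generation. There are $O(\lambda^2)$ generations, and the root has $\nu=O^*(\Delta)$. This proves the first claim.

It follows that $O^*(\Delta/K)$ nodes have $\nu\ge K/R^{8h}$. Every open node is at most $2h+1$ generations below the root or below such a node. Each node has $O^*(1)$ children, which gives the second claim. ∎

**Proposition 3.** *For a suitable $C_1$, the tree has a valid terminal node that tracks all heavy colors.*

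*Proof.* We walk down through valid nodes. We maintain that a closed node on the walk tracks all heavy colors. Step 1 preserves validity, and after it there are three cases.

*The node is open and an untracked heavy color is listed.* Move to the corresponding tracking child.

*Otherwise, the node is terminal.* Then $y$ is within $\rho$ of $x^*$ on the real items, so all heavy colors are listed by (H2). They are therefore all tracked, and we stop.

*Otherwise, Lemma 7 applies.* Move to the child it provides. Suppose that this child is closed while the current node is open, so that $\nu<K/R^{8h}$. Apply Lemma 1 with $X=3(\pi B\cap Q)$. Here $N\le R^{7h}15^d\nu$, so $N+\rho\le K/(20h)$ and $k(x^*)\ge hN$. By (H2), every heavy color is frequent in $\bar x$. It is thus listed, and hence already tracked.

At the root $\log\Phi=O(L)$. Auxiliary rows and tracked colors add $O(L)$ in total, and each split on the walk subtracts at least $\lambda^2/2$. Since $\Phi\ge1$, the walk needs only $O(\lambda^2)$ splits. ∎

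## 4. An exact dynamic programming algorithm

### 4.1. Correcting the reference

At the node of Proposition 3, $x^*$ is obtained from $y$ by at most $\rho$ *flips*. A flip is the addition or removal of a frozen item of $U_0$.

The tables must be shared along the tree before the heavy colors are known. An addition can safely be charged to a color that it might have. A removal cannot safely be credited to such a color, so some removals are postponed.

We use random labels, as in color-coding [19]. Independently of the tree and of the other colors, each color gets a label in $\{0,1,\dots,2h\}$. Each nonzero label has probability $1/(4h\rho)$. The labeling is *good* if the heavy colors get distinct nonzero labels, and all other colors occurring in the flips of $x^*$ get label $0$. This has probability at least $\frac12(4h\rho)^{-2h}$.

A flip is *admitted* at a node if it is an addition, if its label is $0$, or if its color is tracked. The *state* of a set of at most $\rho$ flips consists of its weight change and, for each label, its numbers of additions and of removals. There are $O^*(\Delta)$ states.

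Each node stores a most profitable set of admitted flips for each state. It copies the table of its parent and inserts the newly admitted flips one at a time, by the usual knapsack recursion. Among new flips with the same weight, label and direction, only the $\rho$ most profitable are needed. A batch with $t$ distinct weights therefore costs $O^*(t\Delta)$, plus the time to sort it.

At every terminal node, we apply each stored set to $y$ and test feasibility. We keep the best feasible solution found.

**Proposition 4.** *If the labeling is good, the dynamic program finds $x^*$.*

*Proof.* At the node of Proposition 3, all flips of $x^*$ are admitted. The entry for their state gives a solution $x$ with the same weight, the same number of items and at least the same profit.

Let $c$ be heavy, with label $j$. It is the only tracked color with this label, so every admitted removal with label $j$ has color $c$. Every addition of $x^*$ with label $j$ also has color $c$. Hence $k_c(x)\le k_c(x^*)$.

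For a color that is not heavy, $g_c(x)\le-K/8+2h\rho<0$. So $x$ is feasible, and by uniqueness $x=x^*$. ∎

### 4.2. Running time

*Storage.* A frozen reference is stored as its list of differences from $x^0$. Each freezing step adds at most $2\lambda K$ entries, so the list has length $O^*(K)$. The color counts of $x^0$ are sorted once. Among colors with no free or changed item, only the $\rho+1$ largest need to be examined. This bookkeeping takes $O^*(|U|+K)$ time per node. A feasibility test then takes $O^*(1)$ time.

*Linear programs.* Split each $x_i$ into two variables with ranges $[0,y_i]$ and $[0,1-y_i]$, which makes (3) linear. Replace the color constraints by $\hat k_c(x)\le t$ for all untracked $c$, together with $ht\le\hat k(x)+2h\rho$. Here $t$ is a new bounded variable.

Consider only the variable bounds and the constraints $\hat k_c(x)\le t$. For fixed $t$, a linear function is maximized greedily within each color. The optimal value is concave in $t$ and has $O(|U|)$ breakpoints. So linear optimization over this polytope reduces to sorting.

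Everything else in Sections 3.4 and 3.5 involves only $O(d)$ linear forms in these variables. We use the ellipsoid method [20, Chapter 6] on the image of the polytope under those forms. It optimizes under additional explicit constraints, returns a vertex, and expresses it as a convex combination of $O(d)$ oracle answers. The number of oracle calls is polynomial in $d$ and the bit length.

This computes the points $s_j$, $y^j$ and $\bar x$, and it optimizes and tests membership over $M_j$. In constant dimension, the same method solves the LP relaxation in Lemma 2 in time $nL^{O(1)}$.

*Bit lengths.* Every norm has the form $\|\Lambda u\|_1$ for a rational matrix $\Lambda$ with $O(d)$ rows. Every reference is stored with a common denominator. New numbers are vertices or solutions of linear systems in dimension $O(d)$. Each split or appended row thus multiplies the bit length by $d^{O(1)}$. A path has $O(\lambda^2)$ such steps, so all bit lengths are $O^*(1)$.

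Consequently, by (2), creating the children of a node and freezing their long items costs $O^*(K\nu)$.

*Flat directions.* A search examines at most $\sigma^{-d}D=O^*(\nu)$ cubes, which are enumerated from a Hermite normal form of $\Gamma^*$. Group the items by $(v_i,\ell_i)$. There are $O^*(\nu)$ groups, and a width is the value of a fractional knapsack problem on them. The ellipsoid method therefore minimizes it over a cube in $O^*(\nu)$ time. One search costs $O^*(K\nu+\nu^2)$.

*Proof of Theorem 1.* By Proposition 2 and $K=O^*(\Delta)$, building the tree takes time

$$
O^*\Big(\sum(K\nu+\nu^2)\Big)=O^*(\Delta^2).
$$

The tree has $O^*(\Delta)$ nodes, since $\nu\ge1$. Copying and evaluating all tables therefore takes $O^*(\Delta^2)$ time.

The first batch frozen at the root has at most $\Delta$ distinct weights. By (2), any other frozen batch has $O(\nu)$ distinct weights, where $\nu$ belongs to the current node or to its parent. These insertions take $O^*(\Delta^2)$ time in total.

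Tracking a color admits its postponed removals. If $x^0=0$, there are $O^*(K)$ of them, and they cost $O^*(K\Delta)$. If $K\ge\Delta$, they have at most $\Delta$ distinct weights and are found by scanning $U_0$, which again costs $O^*(K\Delta)$. Tracking happens only at open nodes. By Proposition 2, the total is

$$
O^*\big((1+\Delta/K)\,K\Delta\big)=O^*(\Delta^2).
$$

We repeat the dynamic program with $O^*(1)$ independent labelings, so that one is good with probability at least $1/2$. We do this for each triple of Lemma 2. Together with isolation, Proposition 4 gives success probability at least $1/4$. Four independent runs raise it above $2/3$. The time bounds do not depend on the random choices, and every output has been tested for feasibility. ∎

*Proof of Corollary 1.* The bound in terms of $w_{\max}$ is Theorem 1 with $r=1$ and $h=2$. For the bound in terms of $p_{\max}$, fix a threshold $z$. Maximize $-\sum_iw_ix_i$ subject to $-\sum_ip_ix_i\le-z$ and the color constraints. This is an instance of (1) with the roles of weights and profits exchanged. Profit $z$ is attainable in the CKP exactly when its optimum is at least $-b$. A binary search on $z$ needs $O(L)$ calls, each repeated $O(\log L)$ times. ∎

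## 5. Conclusions

For polynomially bounded profits, the CKP is solvable in randomized time $(n+w_{\max}^2)^{1+o(1)}$, independently of the capacity and of the number of colors. The proof rests on a robust form of the observation in [1]: only a few color constraints can be nearly tight at once. Committing to a color costs about $Kw_{\max}$ operations, and the tree needs only about $w_{\max}/K$ such commitments.

The result is theoretical, since the subpolynomial factor is far too large for practical use. For weights that are very large compared with $n$, the bounds of [1] remain better. We do not know whether the dependence on $p_{\max}$ can be made polylogarithmic, or whether the exponent can be brought below $2$ as for the KP [7]. Whether $(nw_{\max})^{1+o(1)}$ time is possible for an unbounded number of colors also remains open.
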